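# Approximate quadratic termination for functions whose Hessian eigenvalues lie everywhere in narrow clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\in C^2(\mathbb R^N)$, and suppose that at every point all eigenvalues of the Hessian lie within $\delta$ of $r$ fixed numbers. The eigenvectors may vary arbitrarily. Let $\delta$ be below a threshold depending only on these numbers. We prove that, on every $n$-dimensional ball of radius $\rho$, the gradient of $f$ is within $O(\delta\rho\log 2n)$ of the gradient of a quadratic function whose Hessian has only these numbers as eigenvalues. The constant is independent of $N$. The order in $\delta$ is sharp, and so is the logarithm when $r\ge2$.

If the $r$ numbers are positive, two consequences hold for every starting point. The BNS method with conjugacy corrections, run with unit steps, enough memory for all corrections and no safeguards, reduces the gradient norm by a factor $O(\delta)$ within $r+1$ steps. Moreover, a gradient method with prescribed stepsizes has a convergence factor which, as $\delta\to0$, is at most $2^{1/r}+o(1)$ times the best dimension-independent factor of deterministic methods on the quadratic members of the class.

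**Keywords:** Unconstrained minimization, conjugate directions, limited-memory methods, clustered eigenvalues, quadratic termination, rigidity

## 1 Introduction

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^N,$$
where $N$ is large and $f$ is twice continuously differentiable with gradient $g$. Two points $x,x'$ define the difference vectors $s=x'-x$, $y=g(x')-g(x)$.

Vlček and Lukšan [18] improve the limited-memory BNS method [2] by correcting the difference vectors so that they become conjugate. Their theory is exact for quadratic functions. They expect the benefit to persist for functions close to a quadratic, and they monitor this closeness through the asymmetry $s_i^Ty_k-s_k^Ty_i$.

For large $N$, the main benefit of conjugacy is spectral: the conjugate gradient method terminates in $r$ steps if the Hessian has $r$ distinct eigenvalues. We show that the corresponding spectral hypothesis by itself forces the closeness to a quadratic that such methods need.

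Fix a set $\Lambda=\{\lambda_1<\dots<\lambda_r\}\subset\mathbb R$ and put $E=\Lambda+[-\delta,\delta]$, $\delta>0$. Let $\mathcal F(\Lambda,\delta)$ be the class of all $f\in C^2(\mathbb R^N)$, with $N$ arbitrary, such that
$$\text{all eigenvalues of }\nabla^2f(x)\text{ belong to }E,\quad\text{for every }x\in\mathbb R^N. \tag{1.1}$$
We assume no modulus of continuity for the Hessian. The Hessians need not be close to one another: two clusters can exchange their eigenspaces completely (Example 6.2).

For $f\in\mathcal F(\Lambda,\delta)$ and $\delta\le\delta_0(\Lambda)$ we prove the following.

1. Two consecutive equal steps $s$ give vectors $y$ which differ by at most an absolute constant times $r\delta|s|$ (Theorem 4.1). On every $n$-dimensional ball of radius $\rho$, $g$ is within $O(\delta\rho\log2n)$ of an affine map with a symmetric matrix whose eigenvalues lie in $\Lambda$ (Theorem 4.2).
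2. If $\lambda_1>0$, the basic corrected BNS method with unit steps reduces $|g|$ by a factor $O(\delta)$ within $r+1$ steps from any point. It needs only an upper bound on $r$ (Theorem 5.1).
3. If $\lambda_1>0$, the optimal dimension-independent convergence factor $R$ per gradient evaluation, among deterministic methods, satisfies, as $\delta\to0$,
$$\big(\tfrac12-o(1)\big)\Gamma\delta\le R^r\le\big(1+o(1)\big)\Gamma\delta,\qquad \Gamma=\frac{\big(\prod_{i\ne j}|\lambda_i-\lambda_j|\big)^{1/r}}{\prod_i\lambda_i}. \tag{1.2}$$
The lower bound already holds for quadratics (Theorem 5.2). To leading order, a nonquadratic function is thus no harder than a quadratic with clusters twice as wide.

The threshold $\delta_0$ comes from a compactness argument and is not explicit.

Termination on quadratics without exact line searches is known, see [14], [1]. For nonquadratic functions, the classical $N$-step results [4] are local. So is the analysis of cyclic stepsizes for clustered spectra by Goujaud et al. [7]. Kelner et al. [12] obtain global bounds, up to logarithmic factors, for sums of functions on fixed orthogonal subspaces. First-order methods under a uniform nondegeneracy condition are studied in [17].

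The closest predecessor of our first result is geometric. For $r=2$, the Jacobian of $g(x)-(\lambda_1+\lambda_2)x/2$ is nearly a multiple of an orthogonal matrix. Closeness to an affine map then follows from the theory of John [10] and from the logarithmic bound of Kalton [11], which is sharp by [13]. This reduction fails for $r\ge3$. In a fixed dimension one can use the fact that the Laplacian of $f$ is within $N\delta$ of a constant, but the resulting estimates depend on $N$. We know of no earlier dimension-independent result for $r\ge3$.

Section 2 collects properties of difference vectors. Section 3 treats clusters of zero width, and Section 4 proves the approximation theorems. Convergence results are given in Section 5 and examples in Section 6.

We write $\omega(t)=\prod_i(t-\lambda_i)$ and denote the Lagrange basis polynomials for $\Lambda$ by $\ell_i$. The symbol $C_0$ stands for absolute constants. The symbols $c$, $C$, $O(\cdot)$ and the word *bounded* refer to constants depending only on $\Lambda$. Throughout, $\delta\le\delta_0$, where $\delta_0\le1/2$ depends only on $\Lambda$ and may be decreased finitely many times. Initially it is at most a quarter of the smallest distance between points of $\Lambda$.

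## 2 Properties of difference vectors

The class $\mathcal F(\Lambda,\delta)$ is invariant under replacing $f$ by
$$v\mapsto\big[f(x+\rho v)-f(x)-\rho\,g(x)^Tv\big]/\rho^2 .$$
We call this *normalization*. It lets us assume that a given base point is $0$, that $f(0)=0$ and $g(0)=0$, and that a given length is $1$.

### 2.1 Consequences of the spectral gaps

An average of Hessians can have eigenvalues outside $E$. Difference vectors nevertheless respect the gaps.

**Lemma 2.1.** *Let $f\in\mathcal F(\Lambda,\delta)$. All difference vectors $s,y$ satisfy*

*(a) $|y-ts|\ge\operatorname{dist}(t,E)\,|s|$ for all $t\in\mathbb R$;*

*(b) $(\lambda_1-\delta)|s|^2\le s^Ty\le(\lambda_r+\delta)|s|^2$, and for $i<r$,*
$$\big(y-(\lambda_i+\delta)s\big)^T\big(y-(\lambda_{i+1}-\delta)s\big)\ge0;$$

*(c) $|s^Tz|\le\delta|s|^2+C|z|^2$, where $z=y-\lambda_is$ and $i$ is arbitrary.*

**Proof.** Hadamard's theorem [16, Theorem 5.3.10] says that a $C^1$ map of $\mathbb R^N$ into itself with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^N$. For $t\notin E$ it applies to $x\mapsto g(x)-tx$. The derivative of the inverse map has norm at most $1/\operatorname{dist}(t,E)$, which gives (a).

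The first part of (b) follows by integrating the Hessian. The second part is (a) at the midpoint of a gap.

For $i<r$ put $\beta=\lambda_{i+1}-\lambda_i-\delta$. Then (b) reads $(\beta+\delta)s^Tz\le|z|^2+\beta\delta|s|^2$, so $s^Tz\le\delta|s|^2+|z|^2/\beta$. For $i=r$ we have $s^Tz\le\delta|s|^2$. The lower bound in (c) is symmetric. □

### 2.2 Approximate linearity

Define the nonlinear maps $T_xv=g(x+v)-g(x)$. For a polynomial $p(t)=\sum p_kt^k$ put $p[T]v=\sum p_kT^kv$, where $T^k$ is the $k$-th iterate of $T$. We measure the deviation of $f$ from a quadratic with spectrum in $\Lambda$ by
$$\eta=\sup_{x,\,h\ne0}\frac{|g(x+h)+g(x-h)-2g(x)|}{|h|},\qquad \mu=\sup_{x,\,v\ne0}\frac{|\omega[T_x]v|}{|v|},$$
and we put $\varepsilon=\eta+\mu+\delta$. These numbers are bounded and are unchanged by normalization. The first is the Zygmund seminorm of $g$, and the next lemma is of a classical type [19].

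**Lemma 2.2.** *For all $x,x'$, $v\ne0$ and $t\ne0$,*
$$\Big|\frac{T_{x'}(tv)}t-T_xv\Big|\le C_0\eta|v|\Big(1+\big|\log|t|\big|+\log\big(1+|x-x'|/|v|\big)\Big). \tag{2.1}$$

**Proof.** (i) Let $T=T_{x'}$. The function $k(t)=T(tv)-tTv$ vanishes at $0$ and $1$. Suppose that $|k|$ attains its maximum $M$ over $[0,1]$ at $t_0$. The second difference at $t_0$ with step $\min(t_0,1-t_0)$ gives $2M\le M+\eta|v|/2$. Hence
$$|T(tv)-tTv|\le\eta|v|/2,\qquad 0\le t\le1. \tag{2.2}$$
Since $|T(2v)-2Tv|\le\eta|v|$, we also have
$$|2^{-j}T(2^jv)-Tv|\le|j|\,\eta|v|/2,\qquad j\in\mathbb Z. \tag{2.3}$$
Write $|t|=2^jt'$ with $t'\in(1/2,1]$ and use $|T(-w)+Tw|\le\eta|w|$. This gives (2.1) for $x=x'$.

(ii) The diagonals of a parallelogram have a common midpoint, so
$$|T_{x'}v-T_xv|\le\eta(|x-x'|+|v|). \tag{2.4}$$
Apply this to $2^jv$, with the least $j\ge0$ such that $2^j|v|\ge|x-x'|$. By (2.3) we get $|T_{x'}v-T_xv|\le(j+2)\eta|v|$. Together with (i), this proves (2.1). □

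**Lemma 2.3.** *Let $T=T_x$, let $p,q$ be polynomials with bounded degrees and coefficients, and let $\alpha$ be a bounded scalar. Then $p[T]$ vanishes at $0$, has a bounded Lipschitz constant, and*
$$\begin{aligned}
p[T](u+\alpha v)&=p[T]u+\alpha\,p[T]v+O(\eta(|u|+|v|)),\\
(pq)[T]v&=p[T](q[T]v)+O(\eta|v|),\\
u^Tp[T]v&=v^Tp[T]u+O(\eta(|u|+|v|)^2),\\
p[T](tv)/t&=p[T]v+O(\eta|v|(1+|\log|t||)).
\end{aligned}$$

**Proof.** Consider first $p[T]=T$. The first and last relations follow from (2.4) and (2.1). By (2.2), the trapezoidal rule for the increment of $f$ along a step $s$ has error at most $\eta|s|^2/2$. Summing around the triangle $x,x+u,x+v$ gives $u^TTv-v^TTu=O(\eta(|u|+|v|)^2)$.

Since $T$ has a bounded Lipschitz constant, these three relations extend by induction to $T^k$, and hence to $p[T]$. The second relation follows from the first. □

The third relation shows that $\eta$ controls the asymmetry tested in [18].

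We will use the approximate spectral projections $\Pi_i=\ell_i[T]$. They satisfy $\sum_i\Pi_iv=v$ exactly. The polynomials $(t-\lambda_i)\ell_i$ and $\ell_i^2-\ell_i$ are multiples of $\omega$, so Lemma 2.3 gives
$$T\Pi_iv=\lambda_i\Pi_iv+O(\varepsilon|v|),\qquad \Pi_iTv=\lambda_i\Pi_iv+O(\varepsilon|v|), \tag{2.5}$$
$$|\Pi_iv|^2=v^T\Pi_iv+O(\varepsilon|v|^2). \tag{2.6}$$

## 3 Results for clusters of zero width

To obtain estimates independent of $N$, we must understand the case $\delta=0$ in infinite dimension. We split off one eigenvalue at a time, in the spirit of the cylinder theorem of Hartman and Nirenberg [8].

**Theorem 3.1.** *Let $f$ be a function on a real Hilbert space with Lipschitz continuous gradient $g$, and let $g(0)=0$. Suppose that all difference vectors satisfy Lemma 2.1(b) with $\delta=0$. Then $g$ is linear and $\omega(g)=0$.*

**Proof.** We use induction on $r$. Subtracting $\lambda_1|x|^2/2$ and a constant, we may assume that $\lambda_1=0$ and $f(0)=0$. Thus $f$ is convex and nonnegative. If $r=1$, it is also concave, so $f=0$.

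Let $r\ge2$. Then
$$\lambda_2\,s^Ty\le|y|^2\le\lambda_r\,s^Ty. \tag{3.1}$$
The left inequality is assumed. The right one is the cocoercivity of a convex function with curvature at most $\lambda_r$.

(i) Suppose that $g(x+s)=g(x)$. Put $\tau=\lambda_2/(2\lambda_r)$ and $y=g(x+(1+\tau)s)-g(x)$. The vector $y$ corresponds both to the step $(1+\tau)s$ from $x$ and to the step $\tau s$ from $x+s$. Hence (3.1) gives
$$|y|^2\le\lambda_r\tau\,s^Ty\le(\lambda_r\tau/\lambda_2)|y|^2,$$
so $y=0$. The sets on which $g$ is constant are convex. Repeating the argument in both directions, we see that $g$ is constant on the line $x+\mathbb Rs$.

The function $f$ is affine and nonnegative on this line, hence constant on it. For any $x'$ and all $t$ we therefore have $f(x)\ge f(x')+g(x')^T(x+ts-x')$. This forces $g(x')^Ts=0$.

Let $\mathcal H$ be the closed span of the range of $g$. Then $f$ is invariant under translations orthogonal to $\mathcal H$, and we have just shown that $g$ is injective on $\mathcal H$.

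(ii) Fix $x\in\mathcal H$. For $s\in\mathcal H$ put $h(s)=f(x+s)-f(x)-g(x)^Ts$ and $y=\nabla h(s)$. Convexity and (3.1) give $0\le\lambda_2h\le\lambda_2s^Ty\le|y|^2$.

Along the flow $\dot s=-y$ we have $\dot h\le-\lambda_2h$ and, while $h>0$,
$$\frac d{dt}\sqrt h\le-\frac{\sqrt{\lambda_2}}2\,|\dot s|.$$
So the trajectory has finite length and converges to a minimizer of $h$. By injectivity, this minimizer is $s=0$. Moreover,
$$\frac d{dt}\big(h-\lambda_2|s|^2/2\big)=\lambda_2s^Ty-|y|^2\le0 .$$
Therefore $h(s)\ge\lambda_2|s|^2/2$ for all $s\in\mathcal H$, and so $s^Ty\ge\lambda_2|s|^2$ on $\mathcal H$.

The restriction of $f$ to $\mathcal H$ thus satisfies the assumptions with $\lambda_2,\dots,\lambda_r$. The induction hypothesis completes the proof. □

**Lemma 3.1.** *The supremum of $\varepsilon$ over $f\in\mathcal F(\Lambda,\delta)$, in all dimensions, tends to zero as $\delta\to0$.*

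**Proof.** Otherwise, after normalization, there are $\delta_k\to0$, functions $f_k\in\mathcal F(\Lambda,\delta_k)$ with gradients $g_k$, and unit vectors $h_k$ such that
$$|g_k(h_k)+g_k(-h_k)|+|\omega[g_k]h_k|\ge c>0 .$$
Form the ultraproduct of the underlying spaces along a free ultrafilter [9]. This is the Hilbert space of bounded sequences $[x_k]$, modulo null elements, with inner product $\lim x_k^Tx_k'$.

Define $f([x_k])=\lim f_k(x_k)$ and $g([x_k])=[g_k(x_k)]$. Both are well defined, because $g_k(0)=0$ and the $g_k$ are uniformly Lipschitz. The inequality $|f_k(x+s)-f_k(x)-g_k(x)^Ts|\le C|s|^2$ passes to the limit, so $g$ is the gradient of $f$. Lemma 2.1(b) also passes to the limit, with $\delta=0$.

By Theorem 3.1, $g$ is linear and $\omega(g)=0$. Evaluation at $[h_k]$ gives a contradiction. □

## 4 Closeness to a quadratic function

By Lemma 3.1 we may assume that $\varepsilon$ is smaller than any prescribed constant depending on $\Lambda$. The next two lemmas improve this to $\varepsilon=O(\delta)$.

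**Lemma 4.1.** *We have $\mu\le C(\eta+\delta)$.*

**Proof.** Put $\theta=\eta+\delta$ and assume that $\mu>2\theta$. After normalization, there is a unit vector $v$ with $|Sv|\ge\mu-\theta$, where $S=\omega[T]$ and $T=T_0$.

Let $u=Sv/|Sv|$, so that $|Sv-\mu u|\le\theta$. Lemma 2.3 gives $v^TSu\ge\mu-C\theta$, while $|Su|\le\mu$. Hence $|Su-\mu v|^2\le C\mu\theta$. One of the vectors $w=v\pm u$ has norm at least $1$, and it satisfies
$$Sw=\sigma w+O(\sqrt{\mu\theta}),\qquad\sigma=\pm\mu .$$

Since $\mu$ is small, $\omega-\sigma$ has simple real roots $t_i$ close to $\lambda_i$, with $\operatorname{dist}(t_i,\Lambda)\ge c\mu$. Their Lagrange polynomials $\hat\ell_i$ have bounded coefficients. The vectors $w_i=\hat\ell_i[T]w$ sum to $w$, so $|w_i|\ge1/r$ for some $i$.

As $(t-t_i)\hat\ell_i=(\omega-\sigma)/\omega'(t_i)$, Lemma 2.3 yields $|Tw_i-t_iw_i|\le C\sqrt{\mu\theta}$. By Lemma 2.1(a), the left side is at least $(c\mu-\delta)/r$. Thus $\mu\le C\theta$. □

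The following lemma is the main step. Along an approximate eigenvector, the curvature of $f$ is known up to the *square* of the error. A few such directions then provide a Laplacian in a space of dimension $2r$ instead of $N$.

**Lemma 4.2.** *We have $\eta\le C_0r\delta+C\varepsilon^2$.*

**Proof.** By normalization, it suffices to bound $u^T(g(h)+g(-h))$ for unit vectors $h,u$.

(i) Put $v_i=\Pi_ih$, $v_{r+i}=\Pi_iu$ and $\lambda_{r+i}=\lambda_i$ for $1\le i\le r$. By (2.5) and (2.6),
$$Tv_\alpha=\lambda_\alpha v_\alpha+O(\varepsilon),\qquad\sum_{\alpha=1}^{2r}|v_\alpha|^2\le3 .$$
For $\xi\in\mathbb R^{2r}$ define
$$x(\xi)=\sum_\alpha\xi_\alpha v_\alpha,\qquad\varphi(\xi)=f(x(\xi))-\frac12\sum_\alpha\lambda_\alpha|v_\alpha|^2\xi_\alpha^2 .$$
Let $z=T_{x(\xi)}(tv_\alpha)-\lambda_\alpha tv_\alpha$. Lemma 2.2 gives $|z|\le C\varepsilon|t|J(t,\xi)$, where $J(t,\xi)=1+|\log|t||+\log(1+|\xi|)$. Since $\partial_\alpha\varphi(\xi+te_\alpha)-\partial_\alpha\varphi(\xi)=v_\alpha^Tz$, Lemma 2.1(c) implies
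$$|\partial_\alpha\varphi(\xi+te_\alpha)-\partial_\alpha\varphi(\xi)|\le|t|\big(\delta|v_\alpha|^2+C\varepsilon^2J(t,\xi)^2\big). \tag{4.1}$$

(ii) Let $Z$ be a standard Gaussian vector in $\mathbb R^{2r}$ and put $\varphi_\tau(\xi)=\mathbb E\,\varphi(\xi+\sqrt\tau Z)$. Let $\partial^p$ be a product of $p\in\{1,3\}$ derivatives in unit directions. Differentiating the Gaussian density, we get
$$\partial^p\partial_\alpha^2\varphi_\tau(\xi)=\tau^{-(p+1)/2}\,\mathbb E\big[H(Z)\,\partial_\alpha\varphi(\xi+\sqrt\tau Z)\big].$$
Here $H$ is a Hermite polynomial with $\mathbb EH^2\le(p+1)!$. One of the derivatives of the density is $\partial_\alpha$, so $H$ has mean zero in $Z_\alpha$ when the other coordinates are fixed.

We may therefore subtract $\partial_\alpha\varphi(\xi+\sqrt\tau(Z-Z_\alpha e_\alpha))$ inside the expectation and apply (4.1). Summing over $\alpha$, we obtain for $|\xi|\le\sqrt r$
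$$|\partial^p\Delta\varphi_\tau(\xi)|\le\tau^{-p/2}K(\tau),\qquad K(\tau)=C_0\delta+C\varepsilon^2(1+|\log\tau|)^2. \tag{4.2}$$

(iii) Let $a=e_1+\dots+e_r$ and $b=e_{r+1}+\dots+e_{2r}$. Then $x(a)=h$, $x(b)=u$ and $|a|=|b|=\sqrt r$. Put
$$F(\tau)=b^T\big(\nabla\varphi_\tau(a)+\nabla\varphi_\tau(-a)-2\nabla\varphi_\tau(0)\big).$$
We have $F(0)=u^T(g(h)+g(-h))$. The Hessian of $\varphi$ is bounded, so the third derivatives of $\varphi_\tau$ are $O(\tau^{-1/2})$. Hence $F(\tau)\to0$ as $\tau\to\infty$.

The heat equation $\partial_\tau\varphi_\tau=\Delta\varphi_\tau/2$ and (4.2) give
$$|F'(\tau)|\le\tfrac12\min\big(4r^{1/2}\tau^{-1/2},\;r^{3/2}\tau^{-3/2}\big)K(\tau).$$
The integral of the minimum over $(0,\infty)$ equals $8r$, and it remains finite with the weight $(1+|\log\tau|)^2$. Integration proves the lemma. □

**Theorem 4.1.** *For every $\Lambda$ there are $\delta_0>0$ and $C$ with the following property. If $\delta\le\delta_0$ and $f\in\mathcal F(\Lambda,\delta)$, in any dimension, then for all $x,h,v$*
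$$|g(x+h)+g(x-h)-2g(x)|\le C_0r\delta|h|,\qquad|\omega[T_x]v|\le C\delta|v|,$$
*where $C_0$ is an absolute constant.*

**Proof.** Lemmas 4.1 and 4.2 give $\varepsilon\le C(\delta+\varepsilon^2)$. By Lemma 3.1 we can choose $\delta_0$ so that $C\varepsilon\le1/2$. Then $\varepsilon\le2C\delta$, which proves the second estimate. Lemma 4.2 now gives $\eta\le C_0r\delta+C\delta^2$. A further decrease of $\delta_0$ yields the first estimate. □

From now on we use Section 2 with $\varepsilon=O(\delta)$. The averaging in part (i) of the next proof follows the idea behind Kalton's bound [11].

**Theorem 4.2.** *Let $\delta\le\delta_0$ and $f\in\mathcal F(\Lambda,\delta)$. For every point $x$, radius $\rho>0$ and subspace $W$ of dimension $n\ge1$, there is a symmetric matrix $G$ with all eigenvalues in $\Lambda$ such that*
$$|g(x+s)-g(x)-Gs|\le C\delta\rho\log2n\qquad\text{for all }s\in W,\ |s|\le\rho .$$
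*The constant $C$ depends only on $\Lambda$.*

**Proof.** Normalize so that $x=0$, $g(0)=0$ and $\rho=1$, and write $T=g$.

(i) Let $Z$ be Gaussian in $W$ with covariance $I/n$, and define $G_W=\mathbb E\,\nabla^2f(Z)$. This matrix is symmetric and bounded. Fix $v\in W$ with $|v|\le1$ and put $k(t)=\mathbb E\,g(tv+Z)$. Then $k'(0)=G_Wv$ and
$$k''(t)=\mathbb E\big[g(tv+Z)\big(n^2(v^TZ)^2-n|v|^2\big)\big].$$
The scalar weight is even in $Z$, has mean zero, and has $L^2$ norm at most $\sqrt2\,n$. So we may replace $g(tv+Z)$ by half of its second difference with step $Z$. Since $\mathbb E|Z|^2=1$, this gives $|k''|\le\eta n$. Consequently
$$|n(k(1/n)-k(0))-G_Wv|\le\eta/2 .$$
On the other hand, $n(k(1/n)-k(0))=\mathbb E\,nT_Z(v/n)$. By Lemma 2.2 this differs from $Tv$ by at most $C_0\eta\log2n$. Using also Lemma 2.3, we obtain
$$G_Wv=Tv+O(\delta\log2n)\quad\text{for all bounded }v\in W. \tag{4.3}$$

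(ii) Put $W_0=W$, $W_{j+1}=W_j+G_{W_j}W_j$ and $\bar G=G_{W_r}$. All these subspaces have dimension at most $2^rn$, so (4.3) holds on each of them with error $O(e)$, where $e=\delta\log2n$.

Let $v_0=v\in W$ with $|v|\le1$, and let $v_{j+1}=G_{W_j}v_j\in W_{j+1}$. For $j<r$, both $v_{j+1}$ and $\bar Gv_j$ equal $Tv_j+O(e)$. By induction,
$$\bar G^jv=v_j+O(e)=T^jv+O(e),\qquad j\le r .$$
Theorem 4.1 then gives $\omega(\bar G)v=O(e)$.

Obtain $G$ from $\bar G$ by replacing each eigenvalue by a nearest point of $\Lambda$. Since $\operatorname{dist}(t,\Lambda)\le C|\omega(t)|$ for all real $t$, we have $|(G-\bar G)v|\le C|\omega(\bar G)v|=O(e)$. Hence $Gv=Tv+O(e)$. □

## 5 Global convergence

In this section $\lambda_1>0$ and $\delta_0\le\lambda_1/2$. Every $f\in\mathcal F(\Lambda,\delta)$ is then strongly convex and has a unique minimizer $x^*$. We write $g_k=g(x_k)$.

By Theorem 4.1 and Lemma 2.3, the $r$ gradient steps with stepsizes $1/\lambda_1,\dots,1/\lambda_r$, taken in any order, reduce $|x-x^*|$ by a factor $O(\delta)$. We first show that conjugacy corrections give a reduction of the same order without knowledge of $\Lambda$. We then estimate the constant in the optimal rate.

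### 5.1 The corrected BNS method

The following is one cycle of the basic scheme of [18], with all correction vectors used. Unlike Algorithm 4.2 of [18], it takes unit steps and has no tests for discarding corrections. It stores $O(m)$ vectors and does not form matrices of order $N$.

**Algorithm 5.1**

*Data:* A point $x_0$ with $g_0\ne0$ and a cycle length $m$.

*Step 0: Initiation.* Set $k=0$, $\zeta_0=1$, $H_0=I$.

*Step 1: Unit step.* Set $s_k=-H_kg_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$. If $g_{k+1}=0$ or $k+1=m$, go to Step 4.

*Step 2: Correction.* With $P_k=I-\sum_{i<k}\tilde s_i\tilde y_i^T/\tilde b_i$, set $\tilde s_k=P_ks_k$, $\tilde y_k=P_k^Ty_k$, $\tilde b_k=\tilde s_k^T\tilde y_k$. If $\tilde b_k\le0$, go to Step 4.

*Step 3: Updating.* Set $\zeta_{k+1}=s_k^Ty_k/|y_k|^2$. Define $H_{k+1}$ by successive BFGS updates of $\zeta_{k+1}I$ with the pairs $(\tilde s_0,\tilde y_0),\dots,(\tilde s_k,\tilde y_k)$. Increase $k$ by one and go to Step 1.

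*Step 4: Output.* Return the computed iterate with the smallest gradient norm.

By induction, $\tilde s_i^T\tilde y_j=0$ for $i\ne j$, the matrix $P_k$ is a projection with $P_k\tilde s_i=0$ for $i<k$, and
$$H_k=\sum_{i<k}\tilde s_i\tilde s_i^T/\tilde b_i+\zeta_kP_kP_k^T. \tag{5.1}$$
The numbers $\zeta_k$ and $1/\zeta_k$ are bounded.

**Theorem 5.1.** *Let $\lambda_1>0$, $\delta\le\delta_0$, $f\in\mathcal F(\Lambda,\delta)$ and $m\ge r+1$. For every $x_0$, Algorithm 5.1 computes an iterate $x_j$ with $j\le r+1$ and $|g_j|\le C\delta|g_0|$. Hence $l$ cycles, each started from the previous output, reduce $|g|$ by a factor at most $(C\delta)^l$. The constant $C$ depends only on $\Lambda$.*

**Proof.** By scaling we may take $|g_0|=1$. We may also assume that no computed gradient $g_j$ with $j\le r+1$ vanishes. We define the last corrected pair by the formulas of Step 2 even if that step is skipped.

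(i) Let $M\ge1$ be chosen later; the constants in (i) and (ii) do not depend on $M$. Call the pair $j$ *good* if
$$|\tilde s_j|\ge M\delta,\qquad\tilde b_j\ge\lambda_1|\tilde s_j|^2/2,\qquad|\tilde y_j|\le2\lambda_r|\tilde s_j| .$$
Let $k$ be the first index below $r$ whose pair is not good, and let $k=r$ if there is none. Then $x_0,\dots,x_{k+1}$ are computed.

For $j\le k$ the matrices $P_j$ and $H_j$ are bounded, so
$$|s_j|+|y_j|+|g_{j+1}|\le C|g_j|. \tag{5.2}$$
These iterates therefore lie in a ball of bounded radius and of dimension at most $r+1$. Theorem 4.2 provides a symmetric $G$ with eigenvalues in $\Lambda$ such that $y_j=Gs_j+O(\delta)$ for $j\le k$. The space $\mathcal K=\operatorname{span}\{g_0,Gg_0,G^2g_0,\dots\}$ is invariant under $G$ and has dimension at most $r$.

(ii) We prove by induction that, for $j\le k$,

- (a) $|g_{j+1}|\le C(|\tilde s_j|+\delta)$;
- (b) $\tilde y_j=G\tilde s_j+O(\delta)$;
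- (c) $\tilde s_j$, $\tilde y_j$ and $g_{j+1}$ are within $O(\delta)$ of $\mathcal K$.

Assume this for all $i<j$. These pairs are good, so (a) and (5.2) give $|g_j|+|s_j|+|y_j|\le C|\tilde s_i|$. Put $\hat g=P_j^Tg_j$. It follows that all the coefficients
$$\theta_i=\tilde s_i^Tg_j/\tilde b_i,\quad\alpha_i=\tilde y_i^Ts_j/\tilde b_i,\quad\beta_i=\tilde s_i^Ty_j/\tilde b_i,\quad\gamma_i=\tilde y_i^T\hat g/\tilde b_i$$
are bounded. By (5.1),
$$\hat g=g_j-\sum_{i<j}\theta_i\tilde y_i,\qquad\tilde s_j=-\zeta_jP_j\hat g=-\zeta_j\Big(\hat g-\sum_{i<j}\gamma_i\tilde s_i\Big),\qquad s_j=\tilde s_j-\sum_{i<j}\theta_i\tilde s_i. \tag{5.3}$$
Since $P_j^T\hat g=\hat g$, we have $\hat g^T\tilde s_j=-\zeta_j|\hat g|^2$. Thus $|\hat g|\le C|\tilde s_j|$. Moreover,
$$g_{j+1}=g_j+Gs_j+O(\delta)=\hat g+G\tilde s_j+O(\delta),$$
which proves (a).

Next, the symmetry of $G$ gives
$$(\beta_i-\alpha_i)\tilde b_i=\tilde s_i^T(y_j-Gs_j)-(\tilde y_i-G\tilde s_i)^Ts_j=O(\delta|\tilde s_i|).$$
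Hence every term on the right side of
$$\tilde y_j-G\tilde s_j=(y_j-Gs_j)-\sum_{i<j}\beta_i(\tilde y_i-G\tilde s_i)-\sum_{i<j}(\beta_i-\alpha_i)G\tilde s_i$$
is $O(\delta)$. This proves (b). Finally, (c) follows from (5.3), (b) and the formula for $g_{j+1}$.

(iii) Suppose that $|\tilde s_k|\ge M\delta$. If $M$ is large enough, (b) shows that the pair $k$ is good, so $k=r$.

Consider the $r+1$ unit vectors $u_i=\tilde s_i/|\tilde s_i|$. They are within $O(1/M)$ of $\mathcal K$. They satisfy $u_i^TGu_i\ge\lambda_1$, and by (b) and biorthogonality, $u_i^TGu_j=O(1/M)$ for $i\ne j$. If $M$ is large enough, depending only on $\Lambda$, their orthogonal projections onto $\mathcal K$ are linearly independent. This contradicts $\dim\mathcal K\le r$.

Thus $|\tilde s_k|<M\delta$, and (a) completes the proof. □

### 5.2 The optimal rate of convergence

Take $x^*=0$ and $T=g$. A gradient step with stepsize $1/\lambda_i$ maps $x$ to $x_+=x-Tx/\lambda_i$. By (2.5) and Lemma 2.3,
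$$\Pi_jx_+=(1-\lambda_j/\lambda_i)\Pi_jx+O(\delta|x|),\qquad1\le j\le r. \tag{5.4}$$
For $j=i$ we need the exact constant in the error term. It is available when the $i$-th component of $x$ dominates.

**Lemma 5.1.** *Let $|x|\le\rho$ and $|x-\Pi_ix|\le\kappa\rho$, where $\delta\le\kappa\le1$. Then*
$$|\Pi_ix_+|\le(\delta/\lambda_i)\big(|\Pi_ix|+C\sqrt\kappa\,\rho\big).$$

**Proof.** Normalize so that $\rho=1$.

(i) Put $v=\Pi_ix$, $w=x-v$ and $z=Tv-\lambda_iv$. By (2.5), $z=O(\delta|x|)$. Lemma 2.2 gives $T_vw=Tw+O(\delta\sqrt\kappa)$, so
$$-\lambda_ix_+=z+(Tw-\lambda_iw)+O(\delta\sqrt\kappa).$$
The first two terms on the right are $O(\kappa)$, and $\Pi_i(Tw-\lambda_iw)=O(\delta\kappa)$.

Let $e=z/\delta$, which is bounded, and let $p=\Pi_ie$. By Lemma 2.3, $\Pi_iz=\delta p+O(\delta^2\log(1/\delta))$. Therefore
$$-\lambda_i\Pi_ix_+=\delta p+O(\delta\sqrt\kappa).$$
It remains to show that $|p|\le|v|+C\sqrt\kappa$. If $|v|\le\sqrt\kappa$, then $|x|\le2\sqrt\kappa$ and $p=O(\sqrt\kappa)$. So we may assume that $|p|>|v|>\sqrt\kappa$.

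(ii) Put $\phi(u)=f(u)-\lambda_i|u|^2/2$ and $D(a,b)=\phi(a)-\phi(b)-\nabla\phi(b)^T(a-b)$. Let $b$ be a bounded point, and let $s$ be a combination of $v$ and $p$ with bounded coefficients. By (2.5) and Lemma 2.3, $Ts=\lambda_is+O(\delta)$. Lemma 2.2 then gives
$$|\nabla\phi(b+ts)-\nabla\phi(b)|\le C\delta t(1+|\log t|),\qquad0<t\le1 .$$
Apply Lemma 2.1(c) to the steps $ts$, divide by $t$ and integrate over $(0,1)$. This yields
$$|D(b+s,b)|\le\delta|s|^2/2+C\delta^2. \tag{5.5}$$

Now let $d=|v|\,p/(2|p|)$ and $a_\pm=v/2\pm d$. Since $\nabla\phi(0)=0$ and $\nabla\phi(v)=z$, inequality (5.5) gives
$$2z^Td=D(a_+,0)-D(a_+,v)-D(a_-,0)+D(a_-,v)\le\delta|v|^2+C\delta^2 .$$
Hence $e^Tp/|p|\le|v|+C\delta/|v|$. By (2.6), $|p|^2\le e^Tp+C\delta$. Together these give $|p|\le|v|+C\delta/\sqrt\kappa\le|v|+C\sqrt\kappa$. □

**Theorem 5.2.** *Let $\lambda_1>0$ and $\delta\le\delta_0$. Put $L=\log(1/\delta)$ and let $\Gamma$ be given by (1.2). There are numbers $R_\pm$, depending only on $\Lambda$ and $\delta$, with*
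$$R_+^r=\Gamma\delta\,\big(1+O(L^{-1/2})\big),\qquad R_-^r=\tfrac12\Gamma\delta\,\big(1+O(L^{-1})\big),$$
*for which the following holds.*

*(a) There are a periodic sequence $(i_k)$ and a constant $K$, depending only on $\Lambda$ and $\delta$, such that the iteration $x_{k+1}=x_k-g_k/\lambda_{i_k}$ satisfies*
$$|x_k-x^*|\le KR_+^k|x_0-x^*|$$
*for all $f\in\mathcal F(\Lambda,\delta)$, all $x_0$ and all $k$.*

*(b) Consider any deterministic method which uses $k$ evaluations of $f$ and $g$. If $N$ is large enough, depending on $k$, there is a quadratic $f\in\mathcal F(\Lambda,\delta)$ for which its output $x_k$ satisfies $|x_k-x^*|\ge R_-^k|x_0-x^*|>0$.*

**Proof.** (i) Define the symmetric matrix $A$ by $A_{ii}=\log\delta$ and $A_{ij}=\log|\lambda_i-\lambda_j|$ for $i\ne j$. Since $A=-L(I+O(1/L))$, there are weights $w_j=1/r+O(1/L)$ with sum $1$ such that all components of $Aw$ equal one number $\nu$. Summing these components, we get
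$$r\nu=\log\delta+\frac1r\sum_{i\ne j}\log|\lambda_i-\lambda_j|+O(1/L).$$
Thus $q(\delta)=\exp(\nu-\sum_jw_j\log\lambda_j)$ satisfies $q(\delta)^r=\Gamma\delta(1+O(1/L))$. We write $q=q(\delta)$.

(ii) We schedule the steps by $r$ clocks with phases $\alpha_j\in(0,1)$. For $\tau\ge0$, let $n_j(\tau)$ and $\sigma_j(\tau)$ be the integer and fractional parts of $w_j\tau+\alpha_j$. Clock $i$ rings whenever $n_i$ increases, and we then take a step with stepsize $1/\lambda_i$.

Put $\theta=L^{-1/2}$. Call a ring of clock $i$ *regular* if $\theta\le\sigma_j\le1-\theta$ for all $j\ne i$ at that time. The number $k$ of rings up to time $\tau_*=L^2$ satisfies $|k-\tau_*|\le r$.

For independent uniformly distributed phases, simultaneous rings have probability zero, and the expected number of irregular rings is at most $2r\theta(\tau_*+r)$. Fix phases with no simultaneous rings and at most this many irregular ones.

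(iii) Define numbers $a_j(\tau)$ by
$$\log a_j(\tau)=L\alpha_j+\sum_i(A_{ji}-\log\lambda_i)\,n_i(\tau).$$
Substituting $n_i=w_i\tau+\alpha_i-\sigma_i$, we see that
$$c\,q^\tau\delta^{-\sigma_j}\le a_j\le C\,q^\tau\delta^{-\sigma_j}. \tag{5.6}$$
A ring of clock $i$ multiplies $a_i$ by $\delta/\lambda_i$, and it multiplies $a_j$, $j\ne i$, by $|1-\lambda_j/\lambda_i|$. Denote the new values by $a_j^+$.

Suppose that $|\Pi_jx|\le Ba_j$ for all $j$ just before this ring. Then $|x|\le\rho$, where $\rho=CBq^\tau/\delta$. So the error term in (5.4) is at most $CBq^\tau$, and (5.6) gives $|\Pi_jx_+|\le CBa_j^+$ for all $j$.

If the ring is regular, we can say more. For $j\ne i$, (5.4) and (5.6) give $|\Pi_jx_+|\le(1+C\delta^\theta)Ba_j^+$. For $j=i$, we have $|x-\Pi_ix|\le\delta^\theta\rho$ if the constant in $\rho$ is large enough. Also $a_i\ge cq^\tau/\delta$ just before the ring. Lemma 5.1 with $\kappa=\delta^\theta$ therefore gives $|\Pi_ix_+|\le(1+C\delta^{\theta/2})Ba_i^+$.

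Initially we can take $B=C|x_0|$. Since $\delta^{\theta/2}=O(\theta)$, the $k$ rings multiply $B$ by at most $e^{C\theta k}$. Using $q^{\tau_*}\le q^{k-r}\le Cq^k/\delta$, we conclude that
$$|x_k|\le C\delta^{-2}\big(qe^{C\theta}\big)^k|x_0| .$$
As $k=L^2+O(1)$, the factor $C\delta^{-2}$ is at most $e^{C\theta k}$. Repeating these $k$ steps periodically proves (a) with $R_+=qe^{C\theta}$.

(iv) The proof of (b) uses standard arguments, see [5], [15], [3]. Let $e_k$ be the minimum of $\max_E|p|$ over polynomials of degree at most $k$ with $p(0)=1$.

Let $U_j$ be the Green function of the complement of $[\lambda_j-\delta,\lambda_j+\delta]$ with pole at infinity. It vanishes on this interval and equals $\log(2|z-\lambda_j|/\delta)+O(\delta^2)$ at a fixed distance from $\lambda_j$. Put $U=\sum_jw_jU_j$, now with the weights of part (i) for $\delta/2$. Then $U$ is constant on $E$ up to $O(\delta)$, and
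$$U(0)-\min_EU=-\log q(\delta/2)+O(\delta).$$
The function $\log|p|-kU$ is subharmonic off $E$ and bounded above at infinity. The maximum principle gives $e_k\ge R_-^k$ with $R_-=q(\delta/2)e^{-C\delta}$.

By the minimax theorem and Carathéodory's theorem, there are a diagonal matrix $G$ with distinct entries in $E$ and a unit vector $e$ with nonzero components such that $\min_p|p(G)e|=e_k$. Change the orthonormal basis so that $G$ is tridiagonal and $Ge$ is a multiple of the first basis vector. Take $x_0=0$ and
$$f(x)=\tfrac12(Q^Tx-e)^TG(Q^Tx-e)+\tfrac12\lambda_1|x-QQ^Tx|^2 ,$$
where $Q$ has orthonormal columns. Then $x^*=Qe$.

Choose the $j$-th column of $Q$ during the run, orthogonal to the first $j$ query points. Count the output as query $k+1$, and choose all later columns orthogonal to all queries. This is consistent, because the $j$-th answer depends only on the first $j$ columns.

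The vector $Q^Tx_k$ then lies in $\operatorname{span}\{Ge,\dots,G^ke\}$. Hence $|x_k-x^*|\ge e_k$, while $|x_0-x^*|=1$. □

For $r=1$, the lower bound of Drori and Taylor [6] shows that $R_+$ is the correct value to leading order. So the factor $2$ in (1.2) cannot be removed from the comparison with quadratics in general.

## 6 Examples

**Example 6.1 (the factor $r\delta$).** Let $N=r$, $u=(1,\dots,1)^T/\sqrt r$ and
$$f(x)=\tfrac12\sum_i\lambda_ix_i^2-\tfrac12r\delta\cos(u^Tx).$$
The perturbation of the Hessian has entries of modulus at most $\delta/2$. It moves the eigenvalues by at most $\delta/2+O(\delta^2)$, so $f\in\mathcal F(\Lambda,\delta)$ for small $\delta$. Taking $x=\pi u/2$ and $h=\pi u$, we get $\eta\ge2r\delta/\pi$.

Thus the first bound of Theorem 4.1 is sharp up to an absolute constant. The order $\delta$ in Theorem 4.2 is sharp already for $n=1$.

**Example 6.2 (rotating eigenspaces and the logarithm).** This adapts the logarithmic twists used for near-isometries in [10], [13]. Let $r\ge2$, $d=(\lambda_2-\lambda_1)/2$ and $\beta=\delta/(3d)$. For $\xi\in\mathbb R^2$ put
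$$k(\xi)=\tfrac12\xi^TS(\psi(\xi))\xi,\qquad S(\psi)=\begin{bmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{bmatrix},\qquad\psi(\xi)=\tfrac\beta2\log(1+|\xi|^2).$$
We have $|\xi||\nabla\psi|\le\beta$ and $|\xi|^2\|\nabla^2\psi\|\le\beta$. Hence
$$\|\nabla^2k-S(\psi)\|\le3\beta,\qquad|\nabla k-S(\psi)\xi|\le\beta|\xi|/2 .$$
Therefore the function
$$f(x)=\tfrac14(\lambda_1+\lambda_2)|x|^2+d\sum_{j=1}^nk(\xi_j),\qquad x=(\xi_1,\dots,\xi_n)\in\mathbb R^{2n},$$
belongs to $\mathcal F(\Lambda,\delta)$. Its Hessian eigenvectors turn through every angle.

Let $u_j$ be the first coordinate vector of block $j$. Suppose that an affine map approximates $g$ with error $\gamma\rho$ on the ball of radius $\rho$ about $0$ in $\operatorname{span}\{u_j\}$. Since $g$ is odd, the linear part of this map does equally well.

Evaluate it at the points $\rho u_j$ and $\rho n^{-1/2}\sum_j\pm u_j$, and average the squared error over the signs. The triangle inequality gives
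$$\gamma\ge d\big(|\sin((\psi_1-\psi_2)/2)|-\beta/2\big),$$
where $\psi_1$ and $\psi_2$ are the values of $\psi$ at radii $\rho$ and $\rho/\sqrt n$. As $\rho\to\infty$, the difference $\psi_1-\psi_2$ tends to $\frac\beta2\log n$.

So $\gamma\ge c\,\delta\log n$ for large $\rho$, whenever $n$ exceeds an absolute constant and $\beta\log n\le2\pi$. The logarithm in Theorem 4.2 is therefore necessary. In particular, when $\log N$ is of order $1/\delta$, $g$ need not be close to any affine map on a full-dimensional ball.

**Example 6.3 (the hypothesis must be global).** Let $r=N=3$ and
$$f(x)=\tfrac12\sum_i\lambda_ix_i^2+\beta x_1x_2x_3 .$$
The perturbation of the Hessian has zero diagonal. On the unit ball, the eigenvalues are therefore within $\delta=O(\beta^2)$ of $\Lambda$. But the second difference of $g$ at $0$ with step $(1,1,0)^T/\sqrt2$ has norm $\beta\ge c\sqrt\delta$.

Hence the bounds linear in $\delta$ fail if (1.1) is assumed only on the ball where the approximation is wanted.

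## 7 Conclusions

If the Hessian eigenvalues lie everywhere in $r$ sufficiently narrow clusters, closeness to a quadratic function need not be assumed separately. It holds on every low-dimensional ball, with an error linear in the cluster width and independent of $N$.

For positive clusters, this makes quadratic termination stable from every starting point, and the conjugacy corrections of [18] exploit it with one gradient per step. It also determines the optimal convergence factor up to $2^{1/r}+o(1)$.

We have not obtained an explicit value of $\delta_0$, nor the exact constant in (1.2) for $r\ge2$. Theorem 5.1 does not cover the line search and safeguards of the full algorithm in [18].

## References

[1] A. Ansari-Önnestam, A. Forsgren: *Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems*, arXiv:2407.03072.

[2] R.H. Byrd, J. Nocedal, R.B. Schnabel: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63 (1994) 129–156.

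[3] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford: *Lower bounds for finding stationary points I*, Math. Programming 184 (2020) 71–120.

[4] A.I. Cohen: *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal. 9 (1972) 248–259.

[5] T.A. Driscoll, K.-C. Toh, L.N. Trefethen: *From potential theory to matrix iterations in six steps*, SIAM Review 40 (1998) 547–578.

[6] Y. Drori, A. Taylor: *On the oracle complexity of smooth strongly convex minimization*, J. Complexity 68 (2022) 101590.

[7] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa: *Super-acceleration with cyclical step-sizes*, AISTATS 2022, arXiv:2106.09687.

[8] P. Hartman, L. Nirenberg: *On spherical image maps whose Jacobians do not change sign*, Amer. J. Math. 81 (1959) 901–920.

[9] S. Heinrich: *Ultraproducts in Banach space theory*, J. Reine Angew. Math. 313 (1980) 72–104.

[10] F. John: *Rotation and strain*, Comm. Pure Appl. Math. 14 (1961) 391–413.

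[11] N.J. Kalton: *A remark on quasi-isometries*, Proc. Amer. Math. Soc. 131 (2003) 1225–1231.

[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan: *Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales*, COLT 2022, arXiv:2111.03137.

[13] E. Matoušková: *Almost isometries of balls*, J. Funct. Anal. 190 (2002) 507–525.

[14] L. Nazareth: *A conjugate direction algorithm without line searches*, J. Optim. Theory Appl. 23 (1977) 373–387.

[15] A.S. Nemirovsky: *Information-based complexity of linear operator equations*, J. Complexity 8 (1992) 153–175.

[16] J.M. Ortega, W.C. Rheinboldt: *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[17] H. Su, L. Zhang, J. Zhao: *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946.

[18] J. Vlček, L. Lukšan: *A modified limited-memory BNS method for unconstrained minimization based on the conjugate directions idea*, Report V-1203, Prague, ICS AS CR, 2014.

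[19] A. Zygmund: *Smooth functions*, Duke Math. J. 12 (1945) 47–76.
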